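# THE SMALLEST FAMILY OF BASES FOR ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many bases a simplex method for the assignment problem must be prepared to consider. The alternating basis algorithm of Barr, Glover and Klingman works within a family of bases that is fixed in advance and contains an optimal basis for every cost vector. We identify a smallest such family for every connected network in which each arc belongs to some assignment. It consists of the feasible trees in which each zero-flow arc crosses its fundamental cut in the less frequent direction, with ties directed toward the root. A simple leaving rule maintains this structure.

The alternating path bases attain the minimum on regular networks. On other $n\times n$ networks they can exceed it by a factor $n^{n-o(n)}$, whichever origin is the root. The minimality theorem extends to all unimodular linear programs whose feasible region is bounded and contains a positive solution.

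## 1. INTRODUCTION

A single extreme point of an assignment problem may be represented by a very large number of bases. Barr, Glover and Klingman [2] showed that most of these can be ignored. Their alternating basis (AB) algorithm examines only *alternating path* (AP) bases, and it reaches an optimal basis whatever the costs. The AP bases are the assignment case of Cunningham's strongly feasible bases [8], and Orlin [14] showed that leaving rules of this type are equivalent to a lexicographic rule. Later work has concentrated on choosing the pivots well [1, 9, 13, 14]. It does not say whether the family of bases can itself be reduced further.

This paper answers that question exactly. We consider connected $n\times n$ networks in which each arc belongs to some assignment, and we introduce a family of *minority bases*. The principal results are as follows.

(1) Any family that contains an optimal basis for every cost vector has, at every extreme point, at least as many members as the minority family. The competing family need not come from a perturbation or from any pivot rule. The bound survives the addition of valid inequalities to the formulation.

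(2) The simplex method can be confined to minority bases, and it then converges finitely for any choice of entering arcs. On regular networks it coincides with the AB algorithm.

(3) There are networks on which, for every root, the AP bases outnumber the minority bases by a factor $n^{n-o(n)}$. The factor never exceeds $n^{n-2}$.

(4) On a random network of expected degree $d$, where $(\ln n)^4\le d\le n/2$, the logarithm of this factor lies between constant multiples of $n/\sqrt d$ and $n\sqrt{(\ln n)/d}$, with probability tending to one.

These results count the bases that a method admits. They do not assert that fewer pivots are made on any particular problem.

The lower bound rests on a comparison of volumes, an idea with several precedents. Volume bounds for simplicial covers are standard (see [5]). Reid [15] observed that the region under a simplicial fan, its "shed," shrinks at each step of the toric minimal model program, and [3] discusses the resulting monotonicity of Euler numbers. The integral in Section 3 is the normalized volume of such a shed.

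The closest graph-theoretic work is that of Tóthmérész [16], who showed that the complements of the arborescences of an Eulerian digraph give a unimodular triangulation of a root polytope. The minimality of AP bases on regular networks can be deduced from her theorem. The contribution here is the explicit optimal family without regularity, together with the estimates (3) and (4). For contrast, finding a smallest triangulation of a general polytope is NP-hard already in dimension three [4].

## 2. BACKGROUND MATERIAL

An $n\times n$ assignment problem with arc set $A$ has the form

$$\text{Minimize}\sum_{(i,j)\in A}c_{ij}x_{ij}$$

subject to

$$\sum_{j}x_{ij}=1\ \text{ for each origin } i,\qquad \sum_i x_{ij}=1\ \text{ for each destination } j,\qquad x\ge0 .$$

A dual solution consists of node potentials $R_i,K_j$ whose *slacks* $c_{ij}-R_i-K_j$ are nonnegative. We write $m=|A|$, and $\deg(v)$ for the number of arcs at node $v$.

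We assume throughout that $n\ge2$, that the network is connected, and that each arc belongs to some assignment. Every feasible problem splits into such problems and isolated arcs once its unusable arcs are deleted. Under this assumption all degrees are at least two.

When one redundant equation is dropped, the problem becomes

$$\text{Minimize } cx\quad\text{subject to}\quad Ex=b,\ x\ge0,$$

with the following properties.

- **(A1)** $E$ is an integer matrix with $m$ columns and full row rank, and every basis has determinant $\pm1$.
- **(A2)** The feasible region is bounded and contains a solution with all components positive.

The results on minority bases in Section 3 use only (A1) and (A2). They therefore apply also to transportation and capacitated transshipment problems that have a feasible flow strictly within the bounds.

We use the tree terminology of [2]. A basis is a spanning tree, hung from a root origin $r$. In a feasible basis, $n$ arcs have flow one (*1-links*) and $n-1$ have flow zero (*0-links*). A link is a *D-O link* if its upper node is a destination, so that its arc points toward the root. Otherwise it is an *O-D link*.

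A feasible basis is an *AP basis* if all its 0-links are D-O links. Since there are just $n-1$ D-O links, all 1-links are then O-D links, and each origin meets at most two links. Let $Q_r$ denote the family of AP bases with root $r$.

For a given assignment, collapse each assigned pair of nodes to a single node, named after its origin. The remaining arcs form the *collapsed network*, which is strongly connected. An AP basis for this assignment amounts to choosing one outgoing arc at each pair other than $r$ so that no directed cycle is formed. By Cayley's formula there are at most $n^{n-2}$ such choices, with equality in the complete network.

A basis is *optimal* if it is primal and dual feasible. A family $Q$ of feasible bases is *sufficient* if it contains an optimal basis for every $c$. It is *exact* if, in addition, it contains only one optimal basis for almost every $c$. A method that stays within a family chosen independently of the costs, and stops by the usual optimality test, needs a sufficient family. We write $Q(x)$ for the members of $Q$ that represent the extreme point $x$.

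Cost vectors that differ by a vector $yE$ have the same optimal bases. We identify such vectors, obtaining a space $W$ of dimension $t=m-\operatorname{rank}E$. For each basis $B$, the $t$ nonbasic components of the reduced cost vector

$$\bar c=c-c_BB^{-1}E$$

are linear coordinates on $W$. By (A1), the change of coordinates between two bases is an integer matrix with an integer inverse, so its determinant is $\pm1$. Hence all bases define the same volume on $W$, and all integrals below refer to this volume.

Let $C(B)$ be the cone on which the reduced costs of $B$ are nonnegative, and let $\varphi_B(c)$ be the sum of these reduced costs. In the coordinates of $B$ the cone is an orthant, so

$$\int_{C(B)}e^{-\varphi_B}=1. \tag{1}$$

Finally, let $N(x)\subseteq W$ be the cone of costs for which $x$ is optimal. If $c\in N(x)$, complementary slackness shows that the slack vectors of the optimal dual solutions are precisely the vectors $z\ge0$ that are equivalent to $c$ and satisfy $zx=0$. We call them *optimal slack vectors*.

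## 3. MINORITY BASIS DEFINITION AND PROPERTIES

Deleting a link $a$ divides a basis tree into two parts. The arcs of the network that join these parts form the *cut* of $a$. Let $s_a$ be the number of arcs that cross this cut in the direction of $a$, including $a$ itself, minus the number that cross in the opposite direction.

**Definition:** A feasible rooted basis tree is a *minority basis* if every 0-link $a$ satisfies one of the following:

1. $s_a<0$.
2. $s_a=0$ and $a$ is a D-O link.

The family of minority bases is denoted by $Q^*$.

The definition has an algebraic form. The number $s_a$ is the sum of the entries in row $a$ of the tableau $B^{-1}E$. Let $g$ be the right-hand side that calls for one unit to be sent from every other node to the root, and put $g_a=(B^{-1}g)_a$. Then $g_a$ is positive on D-O links and negative on O-D links. The definition thus says that $(x_a,-s_a,g_a)$ is lexicographically positive for every basic variable $a$.

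For a general problem satisfying (A1) and (A2), we take this last condition as the definition. Here $g$ may be any vector such that $B^{-1}g$ has no zero component for any basis $B$.

**Remark 1:** For all small $\varepsilon>0$, the minority bases are exactly the feasible bases for the right-hand side

$$b-\varepsilon E\mathbf 1+\varepsilon^2g .$$

The AP bases are exactly the feasible bases for $b+\varepsilon g$. Both perturbed problems are feasible, bounded and nondegenerate.

*Proof:* The basic values are $x_a-\varepsilon s_a+\varepsilon^2g_a$ and $x_a+\varepsilon g_a$, respectively. For small $\varepsilon$ they are nonzero, and their signs are determined lexicographically. A positive solution of $Ex=b$ can be adjusted to any nearby right-hand side, since $E$ has full row rank. Boundedness does not depend on the right-hand side. ∎

Apart from the tie-breaking term, the first perturbation replaces every bound $x_a\ge0$ by $x_a\ge\varepsilon$.

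**Remark 2:** The families $Q^*$ and $Q_r$ are exact.

*Proof:* An optimal basis of a perturbed problem is optimal for the original problem, because reduced costs do not involve the right-hand side. Outside finitely many hyperplanes of $W$, its nonbasic reduced costs are all positive. The perturbed problem then has a unique optimal solution and, by nondegeneracy, a unique optimal basis. ∎

### Minority Basis (MB) Algorithm

1. Start from any minority basis (see Section 4).
2. While some arc has negative reduced cost, bring any such arc into the basis. Among the basic arcs whose flow would decrease, drop the one for which $(x_a,-s_a,g_a)$ is lexicographically least.

By (A1), all tableau entries are $0$ or $\pm1$, so Step 2 is the ratio test for the first problem of Remark 1. The classical perturbation argument [7] therefore shows that the algorithm stays within $Q^*$ and terminates at an optimal basis.

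It remains to show that no smaller family will serve. The reason is that a minority basis always selects an optimal dual solution with the greatest total slack.

**Lemma:** Let $B$ be a feasible basis.

a) Suppose that $s_a\le0$ for every basic variable of value zero. Then for every $c\in C(B)$ and every optimal slack vector $z$ for $c$,

$$\sum_a z_a\le\varphi_B(c).$$

b) Suppose that $s_a>0$ for some basic variable of value zero. Then every $c$ in the interior of $C(B)$ has an optimal slack vector whose sum exceeds $\varphi_B(c)$.

*Proof:* Let $x$ be the solution represented by $B$.

For (a), the vectors $z$ and $c$ have the same reduced costs, so $\bar c=z-z_BB^{-1}E$. Adding the components gives

$$\varphi_B(c)=\sum_a z_a-\sum_{a\in B}z_as_a .$$

For $a\in B$, either $x_a>0$ and $z_a=0$, or $x_a=0$ and $z_as_a\le0$. This proves (a).

For (b), add $\theta$ times row $a$ of the tableau to $\bar c$. The resulting vector is equivalent to $c$, has value $\theta$ at $a$, and vanishes on the other basic variables. For small $\theta>0$ it is nonnegative. It is therefore an optimal slack vector, and its sum is $\varphi_B(c)+\theta s_a$. ∎

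Let $\varphi(c)$ be the largest sum of an optimal slack vector for $c$. By Remark 2 and the lemma, this maximum exists. For every feasible basis $B$ we have

$$\varphi\ge\varphi_B\ \text{ on } C(B),\quad\text{with equality if } B\in Q^*. \tag{2}$$

**Theorem 1:** Assume (A1) and (A2). Every sufficient family $Q$ satisfies

$$|Q(x)|\ \ge\ |Q^*(x)|\ =\ \int_{N(x)}e^{-\varphi}$$

at every extreme point $x$. An exact family has the minimum size $|Q^*|$ if and only if, in each of its members, every basic variable of value zero has $s_a\le0$.

*Proof:* For almost every $c\in N(x)$, the point $x$ is the only optimal solution, so every optimal basis represents $x$. Hence the cones $C(B)$, $B\in Q(x)$, cover $N(x)$ up to a set of volume zero. They are also contained in $N(x)$. By (1) and (2),

$$\int_{N(x)}e^{-\varphi}\ \le\ \sum_{B\in Q(x)}\int_{C(B)}e^{-\varphi}\ \le\ \sum_{B\in Q(x)}\int_{C(B)}e^{-\varphi_B}\ =\ |Q(x)| .$$

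If $Q$ is exact, the first inequality is an equality. By the lemma, the second is an equality if and only if every member of $Q(x)$ satisfies the stated condition on the $s_a$. The family $Q^*$ is exact and satisfies this condition. Both assertions follow. ∎

In particular, $|Q^*|$ does not depend on the root. The proof also covers families that are allowed to fail occasionally. If costs are drawn with density $e^{-\varphi}/|Q^*|$, each basis is optimal with probability at most $1/|Q^*|$. A family that succeeds with probability $\pi$ therefore needs at least $\pi|Q^*|$ members.

**Remark 3:** The bound of Theorem 1 remains valid if finitely many valid inequalities are added to the formulation. Also, if $x$ lies on exactly $t$ edges of the feasible region, then $|Q^*(x)|=1$, and the MB algorithm makes no degenerate pivot at $x$.

*Proof:* Let $\Gamma\subseteq N(x)$ be a cone with $t$ linearly independent generators. Represent these by optimal slack vectors $z^1,\dots,z^t$, each scaled to have sum one. For $u\ge0$, the vector $\sum u_lz^l$ is again an optimal slack vector, so $\varphi(\sum u_lz^l)\ge\sum u_l$.

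Each $z^l$ is a convex combination of unit vectors. The images in $W$ of any $t$ unit vectors have determinant $\pm1$ if the remaining variables form a basis, and determinant zero otherwise. By multilinearity, the generators have determinant at most one in absolute value. Hence $\int_\Gamma e^{-\varphi}\le1$.

In the enlarged formulation, the costs for which a basis at $x$ is optimal form such a cone $\Gamma$, generated by its $t$ nonbasic inequalities. At least $|Q^*(x)|$ of these cones are needed to cover $N(x)$. If $x$ lies on exactly $t$ edges, we may take $\Gamma=N(x)$. ∎

**Remark 4:** The feasible bases for $b+\varepsilon E\mathbf 1+\varepsilon^2g$ form a *largest* exact family.

*Proof:* This family is exact by the argument of Remark 2. Its basic variables of value zero have $s_a\ge0$, so the identity in the lemma shows that its optimal members *minimize* the sum of an optimal slack vector. Call this minimum $\psi(c)$. For any exact $Q$, equation (1) gives $|Q|\le\int_We^{-\psi}$, with equality for the stated family. ∎

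Thus tightening all bounds equally gives the fewest bases, and relaxing them equally gives the most. The latter statement is akin to Bolker's theorem [6] that central transportation polytopes with coprime dimensions have the most vertices.

## 4. COMPUTATIONAL CONSIDERATIONS

For assignment problems the MB algorithm has the following features.

a) No cut has to be enumerated. Let $f(v)$ be the number of nodes in the subtree headed by $v$, which is the cardinality function used in [2]. Let $h(v)$ be the sum of the origin degrees in this subtree minus the sum of its destination degrees. For the link $a$ above $v$, the pair $(s_a,g_a)$ equals $(h(v),f(v))$ if $v$ is an origin and $(-h(v),-f(v))$ otherwise. A pivot changes these labels only on the cycle formed by the entering arc.

b) An existing transportation code needs no modification. Put $w(v)=2n(m+1-\deg(v))$. Give each origin $i\ne r$ the supply $w(i)+1$, give the root the supply $w(r)-(2n-1)$, and give each destination $j$ the demand $w(j)-1$. The basic flows are then $2n(m+1)x_a-2ns_a+g_a$. Since $|s_a|\le m$ and $0<|g_a|<2n$, the feasible bases are exactly the minority bases.

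c) Any assignment yields a starting basis. In the perturbed problem, each collapsed pair has a net supply of size $O(\varepsilon)$. Send the positive supplies to the root along an inward spanning tree, and meet the demands from the root along an outward spanning tree. Cancelling cycles in the support of this flow leaves a tree which, together with the assignment, is a minority basis.

d) One convenience of the AB algorithm is lost on irregular networks. The leaving arc need not meet the origin of the entering arc, so the cycle must be traced to find it.

## 5. COMPARISON WITH THE ALTERNATING PATH BASES

By Theorem 1, the ratio $|Q_r|/|Q^*|$ is exactly the factor by which the family of [2] can be reduced. Table I summarizes the estimates of this section. Each holds for every root.

**Table I. Size of the AP family relative to the minimum**

| Network | $\ln(\lvert Q_r\rvert/\lvert Q^*\rvert)$ |
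|---|---|
| Regular, including complete | $0$ |
| Worst case | $(1-o(1))\,n\ln n$ |
| Random, expected degree $d$ with $(\ln n)^4\le d\le n/2$ | between $n/(300\sqrt d)$ and $100\,n\sqrt{(\ln n)/d}$, with probability tending to one |

### 5.1 Regular and Nearly Regular Networks

The subtree below a 0-link has equally many origins and destinations. In a regular network, therefore, every 0-link has $s_a=0$, and $Q^*=Q_r$. In particular, every sufficient family for the complete problem has at least $n!\,n^{n-2}$ members, and the AB algorithm attains this number. The next remark gives an approximate version for other networks.

**Remark 5:** If $\lambda$ is a feasible solution with all components positive, then

$$|Q_r|/|Q^*|\le(\lambda_{\max}/\lambda_{\min})^{2n-1}.$$

*Proof:* Let $x$ be optimal for $c$. Every optimal slack vector satisfies $z\lambda=z(\lambda-x)=c(\lambda-x)$, so $z\lambda$ depends only on $c$. The integral of $e^{-z\lambda}$ over $C(B)$ is $\prod_{a\notin B}\lambda_a^{-1}$. Summing over an exact family gives the integral over $W$. After multiplying by $\prod_{a\in A}\lambda_a$ we obtain

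$$\sum_{B\in Q_r}\prod_{a\in B}\lambda_a=\sum_{B\in Q^*}\prod_{a\in B}\lambda_a .$$

Each product has $2n-1$ factors, and the bound follows. ∎

### 5.2 The Largest Possible Saving

Call a link $(i,j)$ *terminal* if the destination $j$ is a leaf of the basis tree. A terminal link is necessarily a 1-link.

**Remark 6:** For every root $r$,

$$|Q^*|\ \le\ \sum_{B\in Q_r}\ \prod_{(i,j)\text{ terminal in }B}\min\left\{1,\ \frac{\deg(j)-1}{\deg(i)-1}\right\}.$$

*Proof:* Since $Q_r$ is exact, Theorem 1 gives $|Q^*|=\sum_{B\in Q_r}\int_{C(B)}e^{-\varphi}$.

Fix $B\in Q_r$ and $c\in C(B)$. Let $L$ be the set of terminal links $(i,j)$ with $\deg(i)>\deg(j)$. For each of these, let $\theta_j$ be the least reduced cost among the $\deg(j)-1$ nonbasic arcs entering $j$.

Raise $K_j$ by $\theta_j$ and lower $R_i$ by $\theta_j$, simultaneously for all $(i,j)\in L$. All slacks remain nonnegative, and those of the 1-links remain zero. Hence

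$$\varphi(c)\ \ge\ \varphi_B(c)+\sum_{(i,j)\in L}\theta_j\,(\deg(i)-\deg(j)).$$

Under the probability density $e^{-\varphi_B}$ on $C(B)$, the nonbasic reduced costs are independent exponential variables of rate one. The $\theta_j$ involve disjoint sets of arcs, so they are independent exponential variables of rates $\deg(j)-1$. The expectation of $e^{-\theta_j(\deg(i)-\deg(j))}$ is $(\deg(j)-1)/(\deg(i)-1)$. Multiplying these expectations gives the required bound on $\int_{C(B)}e^{-\varphi}$. ∎

**Theorem 2:** Every network satisfies $|Q_r|/|Q^*|\le n^{n-2}$. Conversely, let $q\ge k\ge1$ and $n\ge q+3k$ be integers. There is an $n\times n$ network of minimum degree $k+1$ in which, for every root $r$,

$$|Q_r|/|Q^*|\ \ge\ (q/k)^{\,n-q-3k}.$$

For fixed $k$ and $q=\lceil n/\ln n\rceil$, this bound is $n^{n-o(n)}$.

*Proof:* Each assignment has at most $n^{n-2}$ AP bases and at least one minority basis. This gives the first assertion.

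For the second, partition $\{1,\dots,n\}$ into sets $X,Y,Z$ with $|Y|=q$ and $|Z|=k$. Take as arcs all pairs $(v,v)$ and all pairs in

$$(X\times Y)\ \cup\ (Y\times Z)\ \cup\ (Z\times X).$$

The network is connected and has minimum degree $k+1$. Each arc belongs to the identity assignment or to one obtained from it by a cyclic exchange of three indices. Origins in $X$ have degree $q+1$, and destinations in $X$ have degree $k+1$.

In an AP basis the origins in $Z$ meet at most $2k$ links. Hence at least $|X|-2k=n-q-3k$ destinations $v\in X$ meet no link other than $(v,v)$. These links are terminal, and each contributes a factor $k/q$ in Remark 6. ∎

The case $k=1$ is especially simple. Here there are $|X|q+1$ assignments and $t=|X|q$, so the feasible region is a simplex. By Remark 3 there is one minority basis per assignment, and the MB algorithm never makes a degenerate pivot. With $q=\lceil n/\ln n\rceil$ it admits fewer than $n^2$ bases, whereas the AB algorithm admits $n^{n-o(n)}$.

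### 5.3 Random Networks

The ordinary fluctuation of degrees in a random network already produces a substantial saving. We use the Chernoff bounds for binomial and hypergeometric variables and the bounded differences inequality [12, Chapter 2]. We also use the theorem of Egorychev and Falikman [10, 11] that every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$.

**Theorem 3:** Let $(\ln n)^4\le d\le n/2$, and let each of the $n^2$ possible arcs be present independently with probability $p=d/n$. With probability tending to one as $n\to\infty$, the network satisfies the assumption of Section 2, and for every root $r$,

$$\frac{n}{300\sqrt d}\ \le\ \ln\frac{|Q_r|}{|Q^*|}\ \le\ 100\,n\sqrt{\frac{\ln n}{d}} .$$

*Proof:* Put $\Delta=3\sqrt{d\ln n}$, so that $\Delta=o(d)$. With probability tending to one, the following hold.

(i) Every degree is within $\Delta$ of $d$.

(ii) Every set of $s\le n$ nodes is joined to the other nodes by at least $ds/4$ arcs.

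Indeed, a given node violates (i) with probability at most $2n^{-3}$. A given set of $s\le n$ nodes has at least $ns-s^2/2\ge ns/2$ possible crossing arcs, so it violates (ii) with probability at most $e^{-ds/16}$. There are at most $(2n)^s$ such sets.

In Steps 1 and 2 we assume (i) and (ii). In particular, the network is connected.

*Step 1: the upper bound.* Let $\bar d=m/n$ and $\eta=8\Delta/d$. We seek numbers $y_a\in[-\eta,\eta]$ whose sum at each node $v$ is $\bar d-\deg(v)$. This is a flow problem with capacity $\eta$ in both directions on every arc. Its net supplies total zero, and each has absolute value at most $2\Delta$.

By (ii), a cut whose smaller side has $s$ nodes has capacity at least $2\Delta s$. The max-flow min-cut theorem therefore provides $y$. Then $\lambda=(\mathbf 1+y)/\bar d$ is a positive feasible solution, so the assumption of Section 2 holds. For large $n$, Remark 5 gives

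$$\ln\frac{|Q_r|}{|Q^*|}\le 2n\ln\frac{1+\eta}{1-\eta}\le100\,n\sqrt{\frac{\ln n}{d}} .$$

*Step 2: the number of AP bases.* Let $\mu=n!\,n^{n-2}p^{2n-1}$, which is the expectation of $|Q_r|$. We claim that, for every $r$,

$$|Q_r|\ge\mu e^{-o(n)}. \tag{3}$$

The permanent bound applied to $\lambda$ shows that the number of assignments is at least $n!\,n^{-n}\lambda_{\max}^{-n}=n!\,p^ne^{-o(n)}$. It suffices to show that each assignment has at least $d^{\,n-1}e^{-o(n)}$ AP bases.

Fix an assignment, and consider a set $S$ of at most $n/2$ pairs in its collapsed network. By (ii), at least $d|S|/2$ arcs cross the boundary of $S$. By (i), the numbers crossing in the two directions differ by at most $2\Delta|S|$. Hence at least $d|S|/5$ arcs cross in each direction.

Since degrees are at most $2d$, the set $S$ has at least $|S|/10$ outside successors and at least $|S|/10$ outside predecessors. Growing sets forward from any pair and backward from $r$ shows that every pair reaches $r$ in $O(\ln n)$ steps. Fix a tree $F$ of shortest paths to $r$.

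Now let each pair other than $r$ choose an outgoing arc uniformly and independently. By (i), there are $d^{\,n-1}e^{o(n)}$ equally likely outcomes. A given pair lies on a cycle of length $\ell$ with probability at most $2/d$, because the last choice along the cycle must return to it. The expected number of cycles is therefore at most $\sum_{\ell\le n}2n/(d\ell)$. Thus at least half of the outcomes have $O((n/d)\ln n)$ cycles.

In such an outcome, select one pair on each cycle. Reset its choice, and the choices of all its ancestors in $F$, to agree with $F$. Every reset pair now leads to $r$, and every old cycle has been broken, so the result is an AP basis.

Only $O((n/d)\ln^2n)$ choices have changed. Each AP basis therefore arises from at most $\exp(O((n/d)\ln^3n))=e^{o(n)}$ outcomes. This proves (3).

*Step 3: terminal links.* Call a terminal link $(i,j)$ *favorable* if

$$\deg(i)\ge d+\sqrt d+1\quad\text{and}\quad\deg(j)\le d+1.$$

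Call an AP basis *poor* if it has fewer than $n/200$ favorable links.

Choose a uniformly random AP basis $T$ of the complete network with root $r$, and an independent random network $G'$ with arc probability $p$. The expected number of poor bases with root $r$ equals $\mu$ times the probability that $T$ is poor in $G'\cup T$. We show that this probability is exponentially small.

Let $U$ be the set of origins with degree at least $d+\sqrt d+1$ in $G'$. Let $V$ be the set of destinations with degree at most $d$ in $G'$. Every terminal link of $T$ from $U$ to $V$ is favorable in $G'\cup T$.

Each degree in $G'$ has mean $d$ and variance at least $d/2$. By the central limit theorem, for large $n$ an origin belongs to $U$ with probability at least $0.07$, and a destination belongs to $V$ with probability at least $0.4$. Degrees on the same side are independent. Hence $|U|\ge n/20$ and $|V|\ge n/3$, except with probability $e^{-\Omega(n)}$. Fix such a network $G'$.

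The basis $T$ consists of a uniform labelled tree on the origins and an independent uniform assignment. Its terminal links are the 1-links at the leaves of that tree other than $r$. The leaves are the labels missing from the tree's Prüfer code, which is a uniform word of length $n-2$.

Each label is missing with probability at least $1/e$. By bounded differences, $U$ contains at least $n/60$ leaves other than $r$, except with probability $e^{-\Omega(n)}$. The number of these leaves assigned to $V$ is then hypergeometric with mean at least $n/180$. It is at least $n/200$, again except with probability $e^{-\Omega(n)}$.

Thus $T$ is poor with probability at most $e^{-\kappa n}$, for an absolute constant $\kappa>0$. By Markov's inequality, with probability tending to one no root has more than $\mu e^{-\kappa n/2}$ poor bases.

*Step 4: the lower bound.* Each favorable link contributes a factor of at most $(1+d^{-1/2})^{-1}$ in Remark 6. Separating the poor bases from the others and using (3), we obtain for large $n$

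$$\frac{|Q^*|}{|Q_r|}\ \le\ e^{-\kappa n/2+o(n)}+(1+d^{-1/2})^{-n/200}\ \le\ \exp\left(-\frac{n}{300\sqrt d}\right).\qquad ∎$$
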